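# One Response at a Time: Unbiasedness and Consistency of Island SMC via Prefix Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

Power sampling draws a response from a language model with probability proportional to a power of its likelihood. ReSight-SMC (Zhang et al., 2026) approximates this distribution with islands of particles that resample adaptively and choose their proposals by inspecting the whole population. Its guarantee has two parts: the unnormalized estimator is unbiased, and the normalized estimator is consistent as the island size $M$ grows. We prove both parts, under the original hypotheses, with one scalar calculation. Fix a response, and divide the particle mass on its current prefix by the target mass of that prefix. This ratio starts at one. Each move of the sampler preserves its mean and adds $O(1/M)$ to its variance. Summing over responses finishes the proof.

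## 1 Introduction

Sampling from a power of the sequence likelihood can improve a model's reasoning without further training (Karan and Du, 2025). Power-SMC (Azizi et al., 2026) approximates this target by sequential Monte Carlo (SMC). ReSight-SMC (Zhang et al., 2026) extends the approach to vision-language models. It splits the particles into islands and gives selected particles, called scouts, proposals that emphasize parts of the image. Propositions 1 and 2 of that paper show that the resulting sampler is unbiased and consistent.

However, the proofs are long. Unbiasedness takes one induction over all test functions. Consistency takes a second induction, which controls the normalized empirical measure, the squared weights and the normalizing constant together. The classical martingale method is shorter (Del Moral, 2004; Webber, 2019), but it first transports a test function backward through the model and then estimates the fluctuations of the transported functions.

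We avoid both constructions by using the fact that a string has exactly one prefix of each length. To find the final mass on a given response, it is therefore enough to follow one number. Each particle's contribution to that number is a scaled Bernoulli variable, whose mean and variance can be read off directly.

Our contributions are:

- We derive both propositions from one lemma, using only conditional expectation, the variance of an independent sum and Chebyshev's inequality.
- We obtain from the same calculation an explicit total variation bound of order $(KM)^{-1/2}$ for $K$ islands of $M$ particles.

## 2 Related work

**Inductive convergence proofs.** A standard way to prove SMC consistency is to show that each move preserves convergence for a class of test functions (Crisan and Doucet, 2002; Douc and Moulines, 2008). Zhang et al. (2026) do this for particle islands (Vergé et al., 2015) with stratified resampling (Kitagawa, 1996). They observe that population-dependent proposals cancel under conditioning, and we use the same observation. In our proof, test functions enter only in a final finite sum.

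**Martingales for unnormalized weights.** The martingale analysis of unnormalized particle measures is developed by Del Moral (2004). Whiteley et al. (2016) extend it to adaptive interaction. Related variance decompositions cover weighted ensemble sampling (Aristoff, 2016), including its use with language models (Liu et al., 2026). The closest work is Webber (2019, Theorems 2.1–2.4), which treats adaptive, stratified and parallel resampling for particles driven by a prescribed Markov chain. We take two ideas from this literature: keep the weights unnormalized, and bound the largest one. Section 4.1 describes what we remove.

**Estimation on trees.** Checking unbiasedness one tree node at a time goes back at least to Knuth (1975), and Aldous and Vazirani (1994) analyze interacting particles on trees through moments of rescaled counts. Snæbjarnarson et al. (2026, Lemma 3.2 and Proposition B.1) prove unbiasedness of language-model estimators by following the expected weight of each prefix. We use this viewpoint for the variance as well, so that it also gives consistency.

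## 3 Method

### 3.1 Overview

Section 3.2 defines the sampler and its hypotheses. Section 3.3 computes the mean and bounds the variance of the mass on one response. Section 3.4 sums over responses to obtain the two propositions. No result from the SMC literature is used.

### 3.2 Sequence-power target and island SMC

Fix the image, the prompt, a finite vocabulary $\mathcal V$ and a horizon $H$. After an end-of-sequence token, both the model and the proposals repeat that token with probability one. Every particle thus has length $t$ at step $t$. Let $p_t(y)$ be the model probability of a length-$t$ string, and let $\mathcal Y_t$ be the finite set on which it is positive. For exponents $1=\beta_0\le\dots\le\beta_H=\alpha$, put

$$
\varphi_t(y)=p_t(y)^{\beta_t},\qquad
\Gamma_t(f)=\sum_{y\in\mathcal Y_t}\varphi_t(y)f(y),\qquad
Z_t=\Gamma_t(1).
$$

The target is $\pi_H=\varphi_H/Z_H$. Along any string $y$, the values $\varphi_t(y_{1:t})$ start at one and are nonincreasing.

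There are $K$ islands. Island $k$ holds $M$ strings $Y^{k,m}$, normalized weights $\bar w^{k,m}$ and a normalizer estimate $\widehat Z_k$. Their initial values are the empty string, $1/M$ and $1$. Each step $t=1,\dots,H$ consists of two moves.

**Propagation.** The history of all islands determines a proposal $q^{k,m}$ on $\mathcal V$ for each particle, with $q^{k,m}(v)>0$ whenever $\varphi_t(Y^{k,m}v)>0$. Given that history, the particles of an island draw tokens $V^{k,m}\sim q^{k,m}$ independently. Set

$$
G^{k,m}=\frac{\varphi_t(Y^{k,m}V^{k,m})}{\varphi_{t-1}(Y^{k,m})\,q^{k,m}(V^{k,m})},
\qquad
c_k=\sum_m\bar w^{k,m}G^{k,m}.
\tag{1}
$$

Each particle appends its token. The island updates $\bar w^{k,m}\leftarrow\bar w^{k,m}G^{k,m}/c_k$ and $\widehat Z_k\leftarrow c_k\widehat Z_k$.

**Resampling.** Each island decides from the history whether to resample. ReSight-SMC uses an effective-sample-size test at fixed checkpoints, but any rule is allowed here. An island that resamples cuts $[0,1)$ into intervals $I_1,\dots,I_M$ of lengths $\bar w^{k,1},\dots,\bar w^{k,M}$. It draws fresh independent points $U_m$, uniform on $[(m-1)/M,m/M)$. New particle $m$ copies old particle $j$ when $U_m\in I_j$. The weights become $1/M$, and $\widehat Z_k$ is kept. The other islands are unchanged.

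A subscript $t$ denotes a value at step $t$. All results hold whether that value is read before or after resampling.

With softmax likelihoods, every denominator above is positive. The proofs also allow zero likelihoods under the usual conventions: a particle of weight zero receives increment zero, an island with $\widehat Z_k=0$ keeps that value and stops resampling, and normalized weights are chosen arbitrarily when their total mass is zero.

**Bounded increments.** Unbiasedness needs no further hypothesis. For consistency we use a constant $B\ge1$, independent of $M$, such that

$$
G^{k,m}\le B\quad\text{almost surely, for every particle and step.}
\tag{2}
$$

This holds for ReSight-SMC. A particle's proposal is determined by its prefix and, for a scout, by one region from a fixed finite bank. Hence the proposals belong to a finite family that does not depend on $M$, and so do the values of (1).

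Zhang et al. also express this hypothesis as $\mathbb E[G^2\mid\text{history}]\le C$, which by itself implies (2). Indeed, a token with proposal probability $q$ and target ratio $r=\varphi_t(yv)/\varphi_{t-1}(y)>0$ has $G=r/q$. Thus $rG=qG^2\le C$, and there are only finitely many ratios $r$.

### 3.3 The mass on one response

Call $a^{k,m}=\widehat Z_k\bar w^{k,m}$ the *mass* of a particle. Masses start at $1/M$. Propagation multiplies each mass by its increment $G^{k,m}$, and resampling replaces each mass by the island average $\widehat Z_k/M$. An average does not exceed a maximum, so under (2),

$$
a^{k,m}\le B^n/M\quad\text{throughout the first } n \text{ steps.}
\tag{3}
$$

Write $\widehat\varphi_{k,n}(y)=\sum_m a_n^{k,m}\,\mathbf 1\{Y_n^{k,m}=y\}$ for the mass that island $k$ places on $y$ at step $n$.

**Lemma (one response).** *For every island $k$, step $n\le H$ and string $y\in\mathcal Y_n$,*

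$$
\mathbb E\,\widehat\varphi_{k,n}(y)=\varphi_n(y).
$$

*If (2) holds, then also*

$$
\operatorname{Var}\widehat\varphi_{k,n}(y)\le\frac{2nB^n}{M}\,\varphi_n(y).
$$

*Proof.* Drop the index $k$. While the particles have length $t\le n$, define their *shares* and the total share by

$$
s_m=\frac{a^m\,\mathbf 1\{Y^m=y_{1:t}\}}{\varphi_t(y_{1:t})},
\qquad X=\sum_{m=1}^M s_m .
$$

The total starts at $1$ and reaches $\widehat\varphi_n(y)/\varphi_n(y)$ after at most $2n$ moves. Consider one move. Let $\mathcal F$ be the history of all islands before its random draws, and let primes denote values after it.

**Mean.** In propagation at step $t$, a zero share stays zero. For a positive share, the target factors in (1) cancel and leave

$$
s_m'=s_m\,\frac{\mathbf 1\{V^m=y_t\}}{q^m(y_t)},
$$

which has conditional mean $s_m$.

In resampling at step $t$, let $J$ be the union of the intervals $I_j$ with $Y^j=y_{1:t}$, and let $|J|$ be its length. Then

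$$
X=\frac{\widehat Z\,|J|}{\varphi_t(y_{1:t})},
\qquad
s_m'=\frac{\widehat Z\,\mathbf 1\{U_m\in J\}}{M\,\varphi_t(y_{1:t})},
\qquad
\sum_m\Pr(U_m\in J\mid\mathcal F)=M|J|.
$$

The last identity holds because the $M$ strata partition $[0,1)$. If resampling is skipped, $s_m'=s_m$.

In every case $\mathbb E[X'\mid\mathcal F]=X$. The variables are nonnegative, so taking expectations gives $\mathbb EX=1$ after every move. This is the first claim.

**Variance.** Given $\mathcal F$, the new shares are independent, since each depends only on its own draw. By (3) and $\varphi_t(y_{1:t})\ge\varphi_n(y)$, they lie in $[0,b]$, where $b=B^n/(M\varphi_n(y))$. Hence $(s_m')^2\le b\,s_m'$, and

$$
\mathbb E[(X')^2\mid\mathcal F]
=X^2+\sum_m\operatorname{Var}(s_m'\mid\mathcal F)
\le X^2+bX.
\tag{4}
$$

Since $\mathbb EX=1$, each move raises $\operatorname{Var}X$ by at most $b$. The final variance is therefore at most $2nb$. Multiplying by $\varphi_n(y)^2$ gives the second claim. ∎

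### 3.4 Unbiasedness and consistency

The pooled unnormalized estimator is

$$
\widehat\Gamma_t(f)
=\frac1K\sum_{k,m}\widehat Z_{k,t}\,\bar w_t^{k,m}f(Y_t^{k,m})
=\frac1K\sum_{k}\sum_{y\in\mathcal Y_t}\widehat\varphi_{k,t}(y)f(y).
\tag{5}
$$

The pooled terminal weights are $\widetilde W_H^{k,m}=\widehat Z_{k,H}\bar w_H^{k,m}/\sum_j\widehat Z_{j,H}$. The following are Propositions 1 and 2 of Zhang et al. (2026).

**Proposition 1 (unbiasedness).** *For all $K$ and $M$, every $t\le H$ and every bounded $f$,*

$$
\mathbb E\,\widehat\Gamma_t(f)=\Gamma_t(f),
\qquad
\mathbb E\Big[\frac1K\sum_k\widehat Z_{k,t}\Big]=Z_t.
$$

*Proof.* Take expectations in the finite sum (5) and apply the lemma. The second identity is the case $f=1$. ∎

**Proposition 2 (consistency).** *Fix $K$ and $H$, and assume (2). For every bounded $f$, as $M\to\infty$,*

$$
\sum_{k,m}\widetilde W_H^{k,m}f(Y_H^{k,m})\xrightarrow{\ \mathsf P\ }\sum_y\pi_H(y)f(y),
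\qquad
\frac1K\sum_k\widehat Z_{k,H}\xrightarrow{\ \mathsf P\ }Z_H.
$$

*Proof.* The lemma and Chebyshev's inequality give $\widehat\varphi_{k,H}(y)\to\varphi_H(y)$ in probability for each of the finitely many pairs $(k,y)$. By (5), $\widehat\Gamma_H(f)\to\Gamma_H(f)$ in probability. The case $f=1$ is the second limit. The first follows because its left side is $\widehat\Gamma_H(f)/\widehat\Gamma_H(1)$, whose denominator tends to $Z_H>0$. ∎

## 4 Discussion

### 4.1 Comparison with earlier proofs

The shortest earlier route that we know is the martingale argument as presented by Webber (2019). Table 1 compares it with the original proof and with ours.

*Table 1: Ingredients of the three proofs.*

| | Zhang et al. (2026) | Webber (2019) | This paper |
|---|---|---|---|
| Quantity followed | All test-function averages, squared weights, normalizer | Weighted sum of a backward function | Mass on one prefix |
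| Auxiliary objects | One-step target operator | Reference Markov chain, backward functions, resampling matrices | Explicit rescaling of masses |
| Propagation | Induction hypothesis for a new test function | Recursion for the backward functions | Mean of a Bernoulli variable |
| Weight control | Inductive bound in probability | Largest weight | Largest weight |
| Accumulated error | Limits and ratios at each step | Variances of the backward functions | At most $b$ per move |
| Population-dependent proposals | Covered | Outside the stated model | Covered |

The process $X$ is an instance of the classical martingale, and we do not claim a new probabilistic principle. For the indicator of $y$, the backward function vanishes except at $y_{1:t}$, where it equals $\varphi_n(y)/\varphi_t(y_{1:t})$.

The simplification is that on a token tree this instance proves the whole theorem and can be checked without the general construction. The target cancels from the propagation update, leaving a single proposal probability. It then makes no difference how the population chose that probability. The shares are also nonnegative with total mean one, so the single inequality (4) handles both moves and leaves no other moment to estimate.

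### 4.2 Limitations

The argument uses the finite token tree and does not replace SMC theory on general state spaces. Its variance step needs independent draws, so for systematic resampling it gives only unbiasedness. The constants in Appendix A can be very large and do not explain performance with 32 particles. For a standard SMC sampler, Golowich et al. (2026) obtain bounds polynomial in the horizon under additional coverage and divergence assumptions.

## 5 Conclusion

Both guarantees of ReSight-SMC follow from tracking one response. The mass on its prefix, divided by the target mass, has mean one and gains $O(1/M)$ variance per move. The mean gives unbiasedness and the variance gives consistency, whatever rules select the scouts and trigger resampling.

## Appendix A: Finite-particle error

This appendix is not needed for Propositions 1 and 2. It uses two more features of ReSight-SMC:

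- The draws in each move are conditionally independent across islands as well as within them.
- Outside a fixed window of $L$ scout steps, every particle uses the base proposal $q(v)\propto p(v\mid Y)^{\beta_t}$, where $p(\cdot\mid Y)$ is the model's next-token distribution.

Let $\widehat\pi(y)=\sum_{k,m}\widetilde W_H^{k,m}\mathbf 1\{Y_H^{k,m}=y\}$.

**Proposition 3 (total variation rate).** *Under these conditions and (2),*

$$
\mathbb E\,\|\widehat\pi-\pi_H\|_{\mathrm{TV}}
\le\sqrt{\frac{2HB^{L}}{KM}}\;
\frac{\sum_y p_H(y)^{\alpha/2}}{Z_H}.
$$

*For $\alpha\ge2$, including the default $\alpha=2$, the sum in the numerator is at most one.*

*Proof.* **Pooled variance.** Under the base proposal, (1) becomes

$$
G=p_{t-1}(Y)^{\beta_t-\beta_{t-1}}\sum_v p(v\mid Y)^{\beta_t}\le1.
$$

Only scout steps can increase the largest mass, so (3) improves to $a^{k,m}\le B^L/M$. Now let $X$ be the sum of the shares of all $KM$ particles, each divided by $K$. It starts at one, each move preserves its conditional mean, and (4) holds with $b=B^L/(KM\varphi_H(y))$. Thus $\widehat\varphi=K^{-1}\sum_k\widehat\varphi_{k,H}$ satisfies

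$$
\mathbb E\,|\widehat\varphi(y)-\varphi_H(y)|
\le\sqrt{\operatorname{Var}\widehat\varphi(y)}
\le\sqrt{\frac{2HB^L}{KM}}\;p_H(y)^{\alpha/2}.
\tag{6}
$$

**Normalization.** Put $\widehat Z=\sum_y\widehat\varphi(y)$, so that $\widehat\varphi=\widehat Z\,\widehat\pi$. Then

$$
Z_H(\widehat\pi-\pi_H)=(\widehat\varphi-\varphi_H)+(Z_H-\widehat Z)\,\widehat\pi .
$$

Each term on the right has $\ell^1$ norm at most $\|\widehat\varphi-\varphi_H\|_1$. Total variation is half the $\ell^1$ distance, so $\|\widehat\pi-\pi_H\|_{\mathrm{TV}}\le\|\widehat\varphi-\varphi_H\|_1/Z_H$. Take expectations and sum (6) over $y$. ∎
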